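# When Full Thrust and One Glide Give Maximum Range in Quasi-Steady Flight

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper asks whether the quasi-steady maximum range problem has a solution at all, and what it looks like. The model has a parabolic drag polar, variable weight, speed-independent engine data, and no small-angle approximation. We assume a maximal lift-to-drag ratio of at least 5, thrust not exceeding weight, a start below the absolute ceiling, and enough thrust for best-range level flight at the lowest admissible altitude. Then the Euler–Lagrange transitions proposed by Schaback are never optimal, whatever the idle thrust is. If idle thrust is zero and $T_{max}/(C^2\rho)$ does not decrease with altitude, optimal flights to all reachable altitudes exist. Each consists of one arc at full thrust followed by at most one glide. If this quantity decreases like any positive power of $T_{max}$, existence can fail for large lift-to-drag ratios. If it is constant and $T_{max}$ is exponential, a hidden concavity makes the optimal flight unique, and it is obtained from two ordinary differential equations.

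## 1 Introduction

Range optimization is well understood for steady cruise, see e.g. [8, 10]. For complete flights, most work is based on necessary conditions, either in the energy-state approximation [4, 15] or in more detailed models [2, 9]. It has long been known that such problems can be nonconvex [15], and that chattering or periodic controls can beat steady flight [5, 6, 7, 13]. Thus an extremal need not be optimal, and an optimal flight need not exist. Teren and Daniele [14] obtained unique optimal trajectories between given masses and altitudes, but at constant speed. Convex reformulations are available along a prescribed path, see e.g. [3].

Schaback [11] leaves both speed and path free within quasi-steady flight. He assigns a best speed to each flight path angle and then varies the path. His flights have three phases: a climb at maximal thrust, a gradual thrust reduction along a solution of the Euler–Lagrange equation, and a descent at idle thrust. He also notices that a certain combination of maximal thrust $T_{max}$, specific fuel consumption $C$, and air density $\rho$ is independent of altitude for the engine models of [8], and he suggests that it matters for propulsion design.

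We ask for which engines this problem has an optimal flight, and whether that flight is unique. The answer depends on the quantity $T_{max}/(C^2\rho)$. For exponential thrust laws, this is a constant multiple of the square of Schaback's combination.

Section 2 fixes the model and the standing assumptions (3), which are those listed in the abstract. Section 3 shows that the Lagrangian of [11] is strictly *concave* in the slope. Consequently the three-phase flights are never optimal, and existence is a real issue. From there on, idle thrust is zero. Section 4 derives the speed that replaces the one of [11], and Section 5 proves a concavity property with respect to the weight-to-thrust ratio.

Section 6 treats all atmospheres and engines for which $T_{max}/(C^2\rho)$ is nondecreasing. Optimal flights exist, never use partial thrust, and never resume thrust after cutting it. The exponent in this condition is sharp if all lift-to-drag ratios are allowed. Section 7 proves uniqueness and calculates the optimal flight when $T_{max}/(C^2\rho)$ is constant and $T_{max}$ is exponential. Section 8 lists the resulting flight phases.

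The compactness argument in Section 6 is the usual one for relaxed controls [1], and the comparison in Section 7 adapts Arrow's concavity criterion, see [12]. Both are carried out directly. We know of no earlier proof of existence, switching structure, or uniqueness for this problem with both speed and path free.

## 2 Quasi-Steady Flight

As in [8, 11], the equations of motion are

$$
\dot x=V\cos\gamma,\quad \dot h=V\sin\gamma,\quad \dot W=-CT,\quad T=D+W\sin\gamma,\quad L=W\cos\gamma \tag{1}
$$

for distance $x$, altitude $h$, weight $W$, speed $V$, flight path angle $\gamma$, and thrust $T$. Lift and drag are $L=\frac12C_L\rho V^2S$ and $D=\frac12(C_{D_0}+KC_L^2)\rho V^2S$ with positive constants $S$, $C_{D_0}$, $K$. We abbreviate

$$
s=\sin\gamma,\quad c=\cos\gamma,\quad p=\tan\gamma,\quad \varepsilon=2\sqrt{KC_{D_0}},\quad E=1/\varepsilon .
$$

Here $E$ is the maximal lift-to-drag ratio. It is attained when the *pressure ratio* $R=\rho V^2S/(2W)$ equals $R_{L/D}=c\sqrt{K/C_{D_0}}$.

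Let $r=R/R_{L/D}$. Parasitic drag per weight, induced drag per weight, and their difference are

$$
z=\frac{\varepsilon c\,r}{2},\qquad i=\frac{\varepsilon c}{2r}=\frac{\varepsilon^2c^2}{4z},\qquad b=z-i .
$$

The relative thrust $u=T/W$ then satisfies

$$
u=s+z+i=s+\varepsilon c+b\,\frac{r-1}{r+1}\ \ge\ s+\varepsilon c,\qquad (u-s)^2=b^2+\varepsilon^2c^2 . \tag{2}
$$

Equality in the inequality means $r=1$. The *best glide* has $u=0$, $r=1$, $p=-\varepsilon$, and it keeps $\varepsilon x+h$ constant.

The functions $\rho$, $C$, $T_{max}$ of $h\ge0$ are positive and locally Lipschitz, and $T_{max}$ decreases strictly to zero. The level $h=0$ is the lowest admissible altitude. It may stand for 10000 ft if the speed restriction below that level is to be avoided.

A *flight* is an absolutely continuous solution of (1) on a finite time interval, with measurable controls, such that

$$
V>0,\quad |\gamma|<\pi/2,\quad 0\le T\le T_{max}(h),\quad h\ge0,\quad W\ge W_1 .
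$$

We start at $x=0$, altitude $h_0$, and weight $W_0>W_1$. The task is to reach a given altitude $h_1$ with $x$ as large as possible. Throughout the paper we assume

$$
E\ge5,\qquad \frac{2\varepsilon}{\sqrt3}\,W_0\le T_{max}(0)\le W_1,\qquad T_{max}(h_0)>\varepsilon W_0 . \tag{3}
$$

The number $2\varepsilon/\sqrt3$ is the relative thrust of best-range level flight, and the last condition puts the start below the absolute ceiling. The business jet used in [11] has $E\approx11.9$ and $2\varepsilon/\sqrt3\approx0.0967$.

We shall work with

$$
m=\ln\frac{W_0}{W},\qquad q=\frac{W}{T_{max}(h)},\qquad v=\sqrt{qz},\qquad A(h)=\sqrt{\frac{2\,T_{max}}{C_{D_0}S\,C^2\rho}},
$$

and $m_1=\ln(W_0/W_1)$. Note that $q\ge1$ is a function of $(h,m)$ that increases strictly with $h$. The equations become

$$
\dot x=AC\,vc,\qquad \dot h=AC\,vs,\qquad \dot m=Cu,\qquad 0\le u\le 1/q . \tag{4}
$$

Flights keep away from the ceiling $q=E$. Indeed, if $q\le E$ and $\gamma>0$, then (2) gives $\varepsilon+(1-\varepsilon)s\le u\le1/q$ and $v\le1$. Therefore

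$$
\dot h\le AE\,\frac{1/q-\varepsilon}{1-\varepsilon}\,\dot m
$$

holds on the compact region $q\le E$. Since $\ln q=\ln W_0-m-\ln T_{max}(h)$, the value of $q$ cannot increase when it is close to $E$. Thus there is a $\bar q<E$ such that

$$
\Omega=\{(h,m):\ h\ge0,\ 0\le m\le m_1,\ q\le\bar q\}
$$

is a compact set that contains the starting point and that no flight can leave.

## 3 The Variational Problem

Fuel consumption is governed by

$$
-\frac{d}{dx}\,2\sqrt W=F(h)\,\frac{f}{c},\qquad f=\frac{u}{\sqrt z},\qquad F=C\sqrt{\rho SC_{D_0}/2}.
$$

The speed assignment $R_\gamma$ of [11] minimizes $f$ at fixed $\gamma$. With $\zeta=\ln z$ we have $2\sqrt z\,f_\zeta=2b-u=z-3i-s$, and the last expression increases with $z$. Hence

$$
R=R_\gamma\iff u=2b,\qquad\qquad R<R_\gamma\iff u>2b . \tag{5}
$$

Let $g(\gamma)$ be the minimal value of $f$, and let $G(p)=g(\gamma)/c$. The variational problem of [11] is to minimize $\int F(h)\,G(dh/dx)\,dx$.

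We calculate $G''=c^3(g+g'')$. At $R_\gamma$, with $\Delta=\sqrt{s^2+3\varepsilon^2c^2}$, we have

$$
z=\frac{\Delta+s}{2},\qquad i=\frac{\Delta-s}{6},\qquad u=\frac{2\Delta+4s}{3}\ge2s ,
$$

$$
\sqrt z\,(f+f_{\gamma\gamma})=z+i(2p^2-1),\qquad \sqrt z\,f_{\zeta\zeta}=\frac\Delta2,\qquad \sqrt z\,f_{\gamma\zeta}=-\frac{1-\Delta s}{2c}.
$$

Inserting these into $g''=f_{\gamma\gamma}-f_{\gamma\zeta}^2/f_{\zeta\zeta}$ yields

$$
G''(p)=\frac{c}{2\Delta\sqrt z}\left[\Delta^2\left(\tfrac23-s^2\right)+\Delta s\left(\tfrac{10}3-2s^2\right)-1\right].
$$

Admissible thrust has $u\le1$ and thus $s\le1/2$. The first term in the bracket is at most $\frac14(0.12+\frac23)^2<0.155$, because $\Delta^2\le0.12+s^2$. The second is nonpositive for $s\le0$. For $0\le s\le1/2$ it is at most $\sqrt{0.34}\cdot\frac{17}{12}<0.83$. Therefore

$$
G''(p)<0\quad\text{and}\quad G(p)-pG'(p)\ge G(0)>0\qquad\text{for } s\le 1/2, \tag{6}
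$$

where the second inequality follows from the first.

So Legendre's necessary condition fails at every admissible slope. Moreover, the Euler–Lagrange equation

$$
\frac{d^2h}{dx^2}=\frac{F'}{F}\,\frac{G-pG'}{G''}
$$

has a positive right-hand side when $F'<0$. Its admissible solutions are then convex and cannot bend a climb into a descent. This disagrees with the concave curves reported in [11, Section 4].

To see that range is actually lost, allow any continuous idle thrust $T_{idle}(h)\ge0$. Take a $C^1$ arc $h>0$ on $[x_a,x_b]$, flown at $R_\gamma$ with $T_{idle}<T<T_{max}$. Stretching it horizontally by a factor $\theta$ changes its fuel integral to

$$
\int F(h)\,\theta\,G\left(\theta^{-1}\,dh/dx\right)dx .
$$

By (6), this increases strictly with $\theta\ge1$. Fix $\theta_0>1$ close to 1.

Now add $(\kappa/\ell)\sin(\ell(x-x_a))$ to $h$, where $\kappa>0$ is small and $\ell$ is a large multiple of $\pi/(x_b-x_a)$. For $\ell\to\infty$, the unstretched fuel integral tends to

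$$
\int F(h)\,\frac1{2\pi}\int_0^{2\pi}G\left(\frac{dh}{dx}+\kappa\cos\varphi\right)d\varphi\,dx ,
$$

which is smaller than the original one by strict concavity. After stretching by $\theta_0$, the perturbed arc still needs more fuel than the original arc, provided that $\kappa$ is small. Some factor in $(1,\theta_0)$ therefore reproduces the original consumption exactly. Altitudes, slopes, and weights change only slightly, so the thrust limits remain satisfied. This proves

**Theorem 1.** *Assume (3) and any continuous idle thrust $T_{idle}\ge0$. Every $C^1$ arc in $h>0$ that is flown at $R_\gamma$ strictly between the thrust limits can be replaced by an admissible arc that covers more distance and has the same initial and final altitudes and weights. In particular, no flight containing such an Euler–Lagrange transition has maximal range.*

## 4 Speed at Maximal Thrust

From now on, idle thrust is zero. At the thrust limit, speed and angle cannot be optimized separately, because more speed costs climb. We therefore weigh distance against altitude by a factor $\alpha$ and maximize the gain of $\alpha x+h$ per unit of $m$. In view of (4), we define

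$$
M(q,\alpha)=\sup\left\{J=\frac{v(\alpha c+s)}{u}\ :\ 0<u\le\frac1q\right\},\qquad 1\le q<E,\quad 0\le\alpha\le\varepsilon , \tag{7}
$$

the supremum being over $(r,\gamma)$. It is positive, because $q<E$ allows small positive angles. Thus only controls with $\alpha+p>0$ matter.

For $p>0$, the inequality $s+\varepsilon c\le1$ gives

$$
\varepsilon p\le\frac{s}{1+s}<\frac12 . \tag{8}
$$

Take any control with $J>0$, and call its relative thrust $u_0$. By (2) and (8), the controls with $u_0\le u\le1/q$ and $\alpha+p\ge0$ form a compact set. Consider a maximizer of $J$ on this set. We shall see that it has $u=1/q$.

It has $r\ge1$, since $r$ and $1/r$ need the same thrust. Put

$$
\omega=\frac{\alpha+p}{1-\alpha p}>0,\qquad \chi=1-\frac{\varepsilon p}{r}>\frac12 .
$$

At fixed $u$ and for $r>1$, equation (2) gives $d\ln z/d\gamma=-c\chi/b$, and therefore

$$
\frac{d\ln J}{d\gamma}=\frac1\omega-\frac{c\chi}{2b}.
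$$

This tends to $-\infty$ as $\gamma$ increases to the angle at which $r=1$. So the maximizer has $r>1$ and satisfies

$$
2b=\omega c\chi,\qquad\text{that is,}\qquad \varepsilon(r^2-1)=\omega\,(r-\varepsilon p). \tag{9}
$$

Call a control *stationary* if $0<u\le1$, $r>1$, $\alpha+p>0$, and (9) hold. Every stationary control has

$$
-\varepsilon<p<1,\qquad \chi\ge0.92 . \tag{10}
$$

This is clear for $p\le0$. For $p>0$ we have $p\le\omega<\varepsilon r/\chi$, and thus $\chi>1-2\varepsilon^2\ge0.92$. Then $1>s+z>s(1+\chi/2)$ gives $s<0.69$ and $p<1$.

Next, $\omega$ increases with $\alpha$. Hence $s+\varepsilon c\ge\omega c(1-\varepsilon p)=2b(1-\varepsilon p)/\chi$, with equality for $\alpha=\varepsilon$. Inserting this into (2), we get

$$
\frac ub\ \ge\ 2+(r-1)\left(\frac1{r+1}-\frac{2\varepsilon p}{r-\varepsilon p}\right)\ >\ 2 . \tag{11}
$$

The last step uses $\varepsilon p(2r+3)<(2r+3)/5<r$. For $\alpha=\varepsilon$, the first step is an equality, and (9) turns it into

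$$
\frac32-\frac{u}{2b}=\frac{1+p\omega}{r+1}=\frac{1+p^2}{(r+1)(1-\varepsilon p)}>0 . \tag{12}
$$

At fixed $\gamma$ we have $\partial\ln J/\partial\ln z=1/2-b/u$ and $\partial u/\partial\ln z=b$. By (11), a larger $z$ would increase both $J$ and $u$. Our maximizer must therefore have $u=1/q$.

Since $u_0$ was arbitrary, the supremum (7) is attained, and only at stationary controls with full thrust. By (5) and (11), these satisfy

$$
R_{L/D}<R<R_\gamma . \tag{13}
$$

If such a control has $\gamma\le0$, then (2) and (11) give $u^2<u^2/4+\varepsilon^2$, i.e. $u<2\varepsilon/\sqrt3$. By (3), *all maximizing controls climb at $h=0$*.

## 5 Hidden Concavity

We now show that the maximizer in (7) is unique, and that

$$
\Psi(q,k)=q\,M(q,k/q)
$$

is strictly concave in $q$ for fixed $k\ge0$. Both facts come from one calculation.

Put $\sigma=qs$ and $n=qc=\sqrt{q^2-\sigma^2}$. At full thrust, (2) reads

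$$
v^2+\frac{\varepsilon^2n^2}{4v^2}+\sigma=1 . \tag{14}
$$

On the branch $r>1$ this defines $v$ as a smooth function of $(q,\sigma)$. With $\alpha=k/q$, the value $\Psi$ is the maximum over $\sigma$ of

$$
\Phi(q,\sigma)=vN,\qquad N=kn+q\sigma=qn(\alpha+p).
$$

We claim that the Hessian of $\Phi$ is negative definite at every stationary control with $u=1/q$ and $1\le q<E$.

Let $\delta$ denote differentiation along a straight line in the $(q,\sigma)$ plane. At the point considered, write its direction as $\delta q=aq$, $\delta\sigma=n\omega y$ with $(a,y)\ne(0,0)$. We use the abbreviations

$$
w=pa-\omega y,\qquad \nu=\frac{\delta n}{n},\qquad \beta=-\frac{\delta v}{v},\qquad \eta=\frac{\alpha}{\alpha+p},\qquad j=\frac{i}{bc^2}=\frac1{c^2(r^2-1)},
$$

and the identities

$$
\eta\omega=\frac{\alpha}{1-\alpha p}=c^2(\omega-p). \tag{15}
$$

Direct differentiation of $n$ and $N$ gives

$$
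\nu=a+pw,\qquad \frac{\delta^2n}{n}=-\frac{w^2}{c^2},\qquad \frac{\delta N}{N}=(1+\eta p^2)a+y,\qquad \frac{\delta^2N}{N}=\frac{2ay}{1-\alpha p}-\frac{\eta w^2}{c^2}.
$$

Differentiating (14) once gives $2b\beta=2i\nu+c\omega y=2ia/c^2+c\chi\omega y$. Using (9), and then differentiating (14) a second time, we obtain

$$
\beta=ja+y,\qquad \frac{\delta^2v}{v}=-\beta^2-jc^2(\nu+2\beta)^2+jw^2 .
$$

We insert all of this into $\delta^2\Phi/\Phi=\delta^2N/N-2\beta\,\delta N/N+\delta^2v/v$. Since (15) implies $(1-\alpha p)^{-1}-1-\eta p^2=\eta^2p\omega/c^2$, the result is

$$
\frac{\delta^2\Phi}{\Phi}=-3\beta^2+\frac{\eta}{c^2}\Big[2\eta\omega y\,pa-w^2\Big]+j\Big[2a\beta-2(1+\eta p^2)a^2-c^2(\nu+2\beta)^2+w^2\Big].
$$

In the first bracket, substitute $pa=w+\omega y$ and maximize over $w$. This bounds it by $\eta(2+\eta)\omega^2y^2$. In the second bracket, use $2a\beta=a(\nu+2\beta)-a^2-paw$ together with

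$$
a(\nu+2\beta)-c^2(\nu+2\beta)^2\le\tfrac14(1+p^2)a^2,\qquad w^2-paw=\omega^2y^2-pa\,\omega y\le2\omega^2y^2+\tfrac14p^2a^2 .
$$

Since $p^2<1$ and $\eta\ge0$, this bounds it by $-\frac94a^2+2\omega^2y^2$. Consequently,

$$
\frac{\delta^2\Phi}{\Phi}\le-\frac94\,(\beta^2+ja^2)+\Theta y^2,\qquad \Theta=\frac{(2+\eta)\eta^2\omega^2}{c^2}+2j\omega^2 .
$$

By the Cauchy–Schwarz inequality, $y^2=(\beta-ja)^2\le(1+j)(\beta^2+ja^2)$. Also, $\beta^2+ja^2>0$. So it remains to check that

$$
(1+j)\Theta=\frac{2+\eta}{c^2}\Big((\eta\omega)^2+\eta^2j\omega^2\Big)+2\Big(j\omega^2+(j\omega)^2\Big)<\frac94 . \tag{16}
$$

From (9), (10), and $c^2>1/2$ we get

$$
j\omega^2\le\frac{\varepsilon^2}{c^2\chi^2}<0.1,\qquad j\omega=\frac{\varepsilon}{c^2r\chi}<0.44 .
$$

Thus the second summand in (16) is below $0.6$. For the first summand there are two cases.

- If $p\ge0$, then $\eta\le1$ and $\eta\omega\le1/4$. The summand is at most $6\,(1/16+0.1)<1$.
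- If $p<0$, then $c^2>25/26$, $1<\chi\le1.04$, and $\eta\omega\le1/5$. Since $u=1/q>\varepsilon c$, equation (2) gives $|s|<b=\omega c\chi/2$, and hence $|p|<\omega$. Now (15) yields $\eta\le2$, and the summand is at most $4.16\,(0.04+4\cdot0.0416)<1$.

This proves (16) and the claim.

For fixed $q$, the angles with $\alpha+p>0$ and $s+\varepsilon c<1/q$ form an interval, by (8). Every critical point of $\Phi$ on this interval is a nondegenerate local maximum, so there is only one. It depends smoothly on $(q,\alpha)$ by the implicit function theorem, and $\Psi_{qq}=\Phi_{qq}-\Phi_{q\sigma}^2/\Phi_{\sigma\sigma}<0$. The first derivatives of $M$ can be taken at fixed $\gamma$. We collect the results.

**Lemma.** *Let $E\ge5$, $1\le q<E$, and $0\le\alpha\le\varepsilon$. The maximizer in (7) is unique, depends smoothly on $(q,\alpha)$, and uses full thrust. At this control,*

$$
M_\alpha=vn,\qquad M-\alpha M_\alpha=v\sigma,\qquad qM_q=M\left(\frac32-\frac u{2b}\right). \tag{17}
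$$

*Furthermore, $M_q(q,\varepsilon)>0$ by (12), and $\Psi_{qq}(q,k)<0$ for $\max(1,Ek)\le q<E$.*

By (4), every flight satisfies

$$
\alpha\dot x+\dot h\le A(h)\,M(q,\alpha)\,\dot m\qquad\text{for all }\alpha\in[0,\varepsilon] \tag{18}
$$

almost everywhere. For $u=0$ this follows from (2). Equality holds only for the maximizer belonging to $\alpha$, and for the best glide if $\alpha=\varepsilon$.

## 6 Range-Optimal Trajectories

Assume that $A$ is nondecreasing and that some flight reaches $h_1$. By the Lemma, the function

$$
B(h,m)=A(h)\,M(q,\varepsilon)
$$

increases strictly with $h$. At equal weight, a higher aircraft can thus gain more of $\varepsilon x+h$ per unit of fuel. This is why gliding should be postponed to the end.

Primes now denote derivatives with respect to $m$. For the maximizer belonging to $\alpha$, we have

$$
x'=X(h,m,\alpha):=Avn,\qquad h'=Y(h,m,\alpha):=Av\sigma .
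$$

Call an absolutely continuous curve $(x,h,m)$ a *relaxed flight* if $x$ and $m$ are nondecreasing, (18) holds, $x$ starts at zero, and $(h,m)$ runs in $\Omega$ from $(h_0,0)$ to $(h_1,m_1)$. Any flight to $h_1$ becomes a relaxed flight if unused fuel is dumped at the end.

Relaxed flights have uniformly bounded length. Indeed, (18) for $\alpha=0$ bounds the total ascent, and hence the total descent, while (18) for $\alpha=\varepsilon$ bounds $x$. Parametrize a maximizing sequence on $[0,1]$ at constant speed. A subsequence converges uniformly, with weak-* convergent derivatives. Since (18) is linear in the derivatives and has continuous coefficients, it passes to the limit. Thus an optimal relaxed flight exists. We take any such curve and show that it is a flight.

Let $t_a<t_b$ with $m(t_b)<m_1$, and let $\tilde h$ solve

$$
\tilde h'=Y(\tilde h,m,\varepsilon),\qquad \tilde h(m(t_a))=h(t_a). \tag{19}
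$$

Since $Y>0$ at $h=0$, this describes a flight. It stays in $\Omega$ and exists up to $m_1$. We claim that

$$
h(t_b)\ge\tilde h(m(t_b)). \tag{20}
$$

Suppose not, and let $(t_c,t_d)$ be the maximal interval around $t_b$ on which $h<\tilde h\circ m$. The two altitudes agree at $t_c$. Either they agree at $t_d$ too, or $t_d$ is the end of the curve. In both cases $m(t_d)>m(t_b)$, because $h$ cannot increase while $m$ is constant.

Replace this piece by the flight $\tilde h$ over $[m(t_c),m(t_d)]$, followed if necessary by a best glide down to $h(t_d)$. The new piece increases $\varepsilon x+h$ by $\int B(\tilde h,m)\,dm$. The old piece increases it by at most $\int B(h,m)\,\dot m\,dt$, which is strictly less. Both have the same end points in $(h,m)$, so the range has grown. This contradiction proves (20).

By (18) and (20), $h$ and $x$ are Lipschitz functions of $m$ as long as $m<m_1$, and almost everywhere

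$$
Y(h,m,\varepsilon)\le h'\le AM(q,0)=Y(h,m,0).
$$

Let $\alpha(m)$ be the smallest value in $[0,\varepsilon]$ with $Y(h,m,\alpha)=h'$. It is a measurable function of $m$.

Where $\alpha(m)>0$, inequality (18) gives $x'\le X(h,m,\alpha(m))$. Where $\alpha(m)=0$, it gives $x'\le A\,(M(q,\alpha)-M(q,0))/\alpha$ for all $\alpha\in(0,\varepsilon]$, and (17) leads to the same conclusion. The full-thrust flight controlled by $\alpha(m)$ has the same $h(m)$ and has $x'=X$. By optimality, our curve must have $x'=X$ as well, so it is this flight. In particular, no fuel is dumped.

Once $m=m_1$, inequality (18) says $\varepsilon\dot x+\dot h\le0$, and optimality forces the best glide. Every optimal flight is an optimal relaxed flight, and the equality case of (18) identifies its controls. We have proved

**Theorem 2.** *Assume (3) and zero idle thrust, and let $T_{max}/(C^2\rho)$ be nondecreasing in $h$. Then a flight of maximal range exists for every reachable final altitude. Every such flight uses full thrust, with $R_{L/D}<R<R_\gamma$, until all available fuel is burnt. It ends with a best glide, possibly of length zero.*

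To test the hypothesis, let $A$ be proportional to $T_{max}^{\vartheta}$ for some $\vartheta>0$, and let $E>\max(5,15/\vartheta)$. Take $T_{max}(0)=W_1$ and $h_0=h_1=0$. If $W_0$ is close enough to $W_1$, then (3) holds and all flights have $q\le2$.

For the maximizers with $q\le2$ we have $1/2\le u\le3\varepsilon r$, because $p<2\varepsilon r$ and $z+i\le\varepsilon r$. For $\alpha=\varepsilon$, equations (10), (12), and (17) then give

$$
\frac{qM_q}{M}\le\frac{2.5}{r}\le15\,\varepsilon<\vartheta .
$$

So $B$ now *decreases* strictly with $h$, and by (18) every range is at most

$$
E\int_0^{m_1}B(0,m)\,dm .
$$

Sawtooth flights approach this bound. Split $[0,m_1]$ into short pieces, follow (19) from $h=0$ on each piece, and glide back to $h=0$ after each.

The bound is not attained. Equality would require $h=0$ and a maximizing control, hence $\dot h>0$, at almost all times with $\dot m>0$. But $\dot h=0$ almost everywhere on the set $h=0$. This proves

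**Theorem 3.** *Let idle thrust be zero, let $T_{max}/(C^2\rho)$ be proportional to $T_{max}^{2\vartheta}$ with $\vartheta>0$, and let $E>\max(5,15/\vartheta)$. Then there are weights satisfying (3), with $h_0=h_1=0$, for which flights exist but none has maximal range.*

## 7 Exponential Thrust Law

We now let $A$ be constant and $T_{max}(h)=T_{max}(0)\exp(-h/H)$. Then

$$
\Lambda=\frac AH=\sqrt{\frac{2}{C_{D_0}S}}\ \frac{-dT_{max}/dh}{\sqrt{T_{max}}\;C\sqrt\rho}
$$

is constant. The last fraction is the propulsion parameter singled out in [11, Section 5].

With $v$ and $\sigma$ taken at the maximizer of (7), consider the system

$$
h'=Av\sigma,\qquad \alpha'=\Lambda\,\alpha\,q\,M_q(q,\alpha),\qquad 0\le\alpha\le\varepsilon \tag{21}
$$

on $[0,m_1]$, with the boundary conditions

$$
h(0)=h_0,\qquad h(m_1)\ge h_1,\qquad \big(h(m_1)-h_1\big)\big(\varepsilon-\alpha(m_1)\big)=0 . \tag{22}
$$

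We first show that a solution exists if $h_1$ is reachable. Solutions of (21) starting at $h_0$ describe flights and stay in $\Omega$. They continue until $m=m_1$ or $\alpha=\varepsilon$, and the Lemma gives $\alpha'>0$ at $\alpha=\varepsilon$.

The choice $\alpha(0)=0$ gives $\alpha\equiv0$ and a solution $\bar h$ of $h'=Y(h,m,0)$. The optimal flight of Theorem 2 has $h'\le Y(h,m,0)$, so the comparison principle yields $h_1\le\bar h(m_1)$.

The initial values $\alpha(0)$ for which $\alpha<\varepsilon$ on all of $[0,m_1]$ form a relatively open subset of $[0,\varepsilon]$. Let $[0,\alpha_c)$ be its first component. By continuous dependence, the solution for $\alpha_c$ exists on $[0,m_1]$ and reaches $\varepsilon$. It can do so only at $m_1$, because $\alpha'>0$ there. Call its final altitude $h_c$.

If $h_1\le h_c$, this solution satisfies (22). If $h_c<h_1\le\bar h(m_1)$, the intermediate value theorem gives an $\alpha(0)\in[0,\alpha_c)$ with $h(m_1)=h_1$.

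Now let $(h_*,\alpha_*)$ be *any* solution of (21) and (22), with weight-to-thrust ratio $q_*$. Complete it by a best glide to $h_1$. We show that every optimal flight coincides with it.

If $\alpha_*\equiv0$, then $h_1=\bar h(m_1)$. Comparison forwards from $0$ and backwards from $m_1$ shows that an optimal flight has $h=\bar h$. The equality case of (18) then fixes its controls.

Otherwise $k=\alpha_*q_*$ is a positive function of $m$. By (17), we have $\Psi_q=qM_q+v\sigma$. Since $q'/q=h'/H-1$, the system (21) gives

$$
\frac{k'}{k}=\Lambda\,\Psi_q(q_*,k)-1 . \tag{23}
$$

Let $\phi$ be a $C^1$ function on $(0,\infty)$ with $\mu\,d\phi/d\mu=\max(\mu,E)$. Along an arbitrary flight, put

$$
P=x+H\,\phi\left(\frac{q}{k(m)}\right),\qquad \hat q=\max(q,Ek).
$$

Because $Ek\le q_*<E$, both $\hat q$ and $q_*$ lie in the interval on which $\Psi(\cdot,k)$ is strictly concave. We get

$$
\begin{aligned}
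\dot P&=\dot x+\frac{\hat q}{k}\Big(\dot h-A\,\Psi_q(q_*,k)\,\dot m\Big)\\
&\le\frac Ak\Big(\Psi(\hat q,k)-\hat q\,\Psi_q(q_*,k)\Big)\,\dot m\\
&\le\frac Ak\Big(\Psi(q_*,k)-q_*\Psi_q(q_*,k)\Big)\,\dot m .
\end{aligned} \tag{24}
$$

The first line follows from (23). The second uses (18) with $\alpha=k/\hat q$. If $\hat q>q$, this $\alpha$ equals $\varepsilon$, and we also use $M(q,\varepsilon)<M(\hat q,\varepsilon)$. The third line is concavity.

The coefficient of $\dot m$ in the last line depends on $m$ alone. Along the flight built from $(h_*,\alpha_*)$, including its glide, (24) holds with equality. By Theorem 2, an optimal flight has the same initial and final values of $(h,m)$. Integrating (24) shows that it cannot go farther, and so it must satisfy (24) with equality too.

Strict concavity then gives $\hat q=q_*$ for almost all $m$. For $m<m_1$ we have $\alpha_*<\varepsilon$, hence $Ek<q_*$ and $q=q_*$. The equality case of (18) fixes the controls, and the two flights coincide. Finally, the controls determine $\omega$ by (9), and therefore $\alpha_*$. This proves

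**Theorem 4.** *Assume (3) and zero idle thrust. Let $T_{max}$ be exponential in $h$, and let $T_{max}/(C^2\rho)$ be constant. For every reachable $h_1$, the problem (21), (22) has exactly one solution. This solution, followed by the best glide to $h_1$, is the unique flight of maximal range.*

Differentiation shows that $(\Lambda M-1)/\alpha$ is constant along solutions of (21) with $\alpha>0$. So the optimal flight can also be obtained by quadratures.

## 8 Flight Phases for Maximal Range

Under the assumptions of Theorem 4, the optimal flight to any altitude $h_1\le h_c$ is flown as follows:

1. Apply maximal thrust and follow (21) with $\alpha(0)=\alpha_c$, taking speed and angle from (9) and (14).
2. Cut the thrust at once when $\alpha$ reaches $\varepsilon$. This is the instant at which the available fuel is used up.
3. Glide at maximal lift-to-drag ratio down to $h_1$.

The powered part is the same for all these destinations, and the glide adds $E(h_c-h_1)$ to its range.

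The value $\alpha_c$ can be found by bisection. Smaller initial values keep $\alpha<\varepsilon$ up to $m_1$. Larger ones reach $\varepsilon$ before $m_1$, since otherwise the argument of Section 7 would produce a second solution of (21), (22) for $h_1=0$.

The speeds of [11] are characterized by $u=2b$, whereas equilibria of $(q,\alpha)$ with $\alpha>0$ have $u=3b$. In the limit of level flight, these conditions mean $r^2=3$ and $r^2=2$. The latter is the classical value for cruise at a fixed engine setting, see [10]. Level flight at full thrust has

$$
x'=\frac{2EA\,r^2}{(1+r^2)^{3/2}} .
$$

In that limit, the lower speed therefore gains a factor of $16/(9\sqrt3)\approx1.026$ in cruise range.

## 9 Conclusion

The quasi-steady range problem is nonconvex, and under (3) its Euler–Lagrange transitions are not optimal. For zero idle thrust, monotonicity of $T_{max}/(C^2\rho)$ nevertheless excludes chattering and leaves a single thrust cut. In the borderline exponential case, concavity in $W/T_{max}$ makes the optimal flight unique.

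Like [11], we have neglected accelerations, including the change of speed and angle at the cut, as well as all Mach number effects. Only Theorem 1 covers positive idle thrust. Theorem 2 allows a thrust law that changes at the tropopause, but Theorem 4 does not. Existence for positive idle thrust and uniqueness for layered thrust laws remain open.
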